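# Robust Empirical Risk Minimization under β-Mixing: A Short Proof without Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Pan, Wang, Xu, Jiang and Kong bound the excess risk of a logarithmically truncated estimator trained on one heavy-tailed, exponentially β-mixing trajectory. Their proof uses two deviation lemmas, each of which couples the data to independent samples. We give a short proof directly from the definition of β-mixing. Once a weighted sum of exponentials is capped at one, each new observation raises its expectation by at most the mixing coefficient. Summing this inequality over time is the whole probabilistic argument. We recover the original bound with its constants, together with a form that is linear rather than quadratic in the metric entropy. The original statement tacitly treats a real number as an integer block length. Our bound handles the rounding, and an example shows that it cannot always be ignored.

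## 1 Introduction

Heavy tails and serial dependence both obstruct the usual analysis of empirical risk minimization. Logarithmic truncation deals with the first obstacle, because the truncated loss has an exponential moment even when the loss has infinite variance. Lu et al. [2026, Theorem 1] show that the resulting estimator also tolerates exponential β-mixing.

The two hypotheses do not fit together immediately. Mixing controls expectations of bounded functions, whereas the exponential of the truncated loss is only known to be integrable. Lu et al. therefore split the trajectory into subsequences and replace each by independent variables, using the coupling lemma of Berbee [1987]. They then apply a Chernoff bound and a union bound over subsequences. This is done once at the population minimizer and again at each point of a net, and further union bounds combine the results.

Our observation is that independent variables are not needed. To bound $\mathbb P(W\ge1)$ for $W\ge0$, it suffices to bound $\mathbb E[1\wedge W]$, where $\wedge$ denotes the minimum. The function $1\wedge x$ is bounded, so mixing applies to it directly. It is also increasing and concave, so a new factor of mean at most one does not increase its expectation.

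**Main Contribution.**

1. We replace both deviation lemmas, and the coupling theorem behind them, by one telescoping inequality (Lemma 1). The complete proof occupies Appendices A and B. It invokes no coupling, decoupling or concentration theorem, and applies Markov's inequality once.
2. The same argument gives a bound for every sample size, with no divisibility assumption. Its complexity term is linear in the logarithm of the covering number.
3. We recover the constants printed by Lu et al. in every case their proof covers, and in general after a normalization of the mixing constants. Proposition 1 shows that the printed formula is false without any such convention.

**Related work.** We know of no proof of the theorem other than the original one. Two lines of research supply the ideas used here.

*Truncation under heavy tails.* The logarithmic envelope is due to Catoni [2012]. Zhang and Zhou [2018], Chen et al. [2021] and Xu et al. [2023] combine it with a net for independent data. Wang et al. [2024] treat least absolute deviation regression under β-mixing, also through Berbee's lemma and two deviation bounds. The deterministic envelopes in Appendix B are those of Lu et al. [2026], and we rederive them. What we simplify is the probabilistic argument.

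*Learning from dependent observations.* The usual alternative to coupling is an inductive comparison of separated blocks with a product law [Eberlein, 1984, Yu, 1994], followed by a bound for independent data. Lemma 1 can be viewed as merging that induction and the Chernoff bound into one step. Barrera and Gobet [2021] use Berbee's lemma to transfer uniform deviation bounds, paying the mixing error once for the whole class, as we do. Averaging over residue classes by convexity goes back to Hoeffding [1963, Section 5]. Abélès et al. [2025] condition on a delayed past, under a hypothesis that follows from mixing when losses are bounded. Capped expectations also appear in the definition of approximate e-values [Ignatiadis et al., 2024].

## 2 Problem statement and preliminaries

We work in the setting of Lu et al. [2026]. The observations $\xi_1,\dots,\xi_T$ take values in a Borel set $\Xi\subset\mathbb R^d$ and have common law $P$. For $\xi\sim P$ and a measurable loss $\ell:\Theta\times\Xi\to\mathbb R$, the risk is $R_\ell(\theta)=\mathbb E[\ell(\theta;\xi)]$. Write $\Theta^\star$ for its set of minimizers, and $\|\Theta^\star\|=\inf_{\theta\in\Theta^\star}\|\theta\|$. Let $N(\Theta,\kappa)$ be the smallest size of a $\kappa$-net contained in $\Theta$.

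**Assumption 1** (Parameter set). *The set $\Theta\subset\mathbb R^p$ is compact, convex, and contained in the ball of radius $r$ about the origin.*

**Assumption 2** (Lipschitz loss). *There is a measurable $H_z\ge0$ with $|\ell(\theta;z)-\ell(\theta';z)|\le H_z\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$ and $z\in\Xi$.*

**Assumption 3** (Exponential β-mixing). *The sequence $(\xi_t)_{t\ge1}$ is strictly stationary. For some $C_\beta,c_\beta>0$ and all $k\ge1$,*
$$\beta(k):=\sup_{t\ge1}\mathbb E\Big[\sup_{B\in\mathcal F_{t+k}^\infty}\big|\mathbb P(B\mid\mathcal F_1^t)-\mathbb P(B)\big|\Big]\le C_\beta e^{-c_\beta k},$$
*where $\mathcal F_a^b=\sigma(\xi_t:a\le t\le b)$.*

## 3 Logarithmically truncated loss and estimator

Let $\psi_\lambda:\mathbb R\to\mathbb R$ be measurable and satisfy
$$-\log\big(1-x+\lambda(|x|)\big)\le\psi_\lambda(x)\le\log\big(1+x+\lambda(|x|)\big),\qquad x\in\mathbb R.\tag{1}$$
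For $\alpha,\rho>0$, the estimator is any
$$\widehat\theta\in\arg\min_{\theta\in\Theta}\big\{\widehat R(\theta)+\rho\|\theta\|^2\big\},\qquad \widehat R(\theta)=\frac1{T\alpha}\sum_{t=1}^T\psi_\lambda\big(\alpha\ell(\theta;\xi_t)\big).\tag{2}$$

**Assumption 4** (Control function). *The map $\lambda:\mathbb R^+\to\mathbb R^+$ is continuous and non-decreasing, and $\lambda(x)/x\to\infty$ as $x\to\infty$. For some $c_1>0$ and some $f:\mathbb R^+\to\mathbb R^+$ with $f(\nu)/\nu\to0$ as $\nu\downarrow0$,*
$$\lambda(\nu x)\le f(\nu)\lambda(x),\qquad\lambda(x+y)\le c_1\big(\lambda(x)+\lambda(y)\big),\qquad \nu,x,y\in\mathbb R^+.$$

**Assumption 5** (Moments). *The quantities $\mathbb E[H_\xi]$, $\mathbb E[\lambda(H_\xi)]$ and $R_{\lambda\circ\ell}(\Theta):=\sup_{\theta\in\Theta}\mathbb E[\lambda(|\ell(\theta;\xi)|)]$ are finite.*

These assumptions make $R_\ell$ finite and Lipschitz, so $\Theta^\star$ is nonempty and compact. Fix $\theta^\star\in\Theta^\star$ with $\|\theta^\star\|=\|\Theta^\star\|$.

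### 3.1 Main Result

The bound of Lu et al. is expressed through the function
$$\mathcal L(x)=\log\Big(\frac{2C_\beta Tx}{\delta}\Big)\,\log\Big(\frac{2x}{\delta c_\beta}\log\frac{2C_\beta Tx}{\delta}\Big).$$

**Theorem 1** (Excess risk bound). *Let Assumptions 1–5 hold, and fix $T\ge1$, $\alpha,\rho,\kappa>0$ and $\delta\in(0,1)$. Put*
$$N=N(\Theta,\kappa),\qquad s=\frac1{c_\beta}\log\frac{2C_\beta T}{\delta},\qquad m=\max\{1,\lceil s\rceil\},\qquad D=m\log\frac{4N}{\delta^2}.$$
*With probability at least $1-\delta$,*
$$R_\ell(\widehat\theta)-R_\ell(\theta^\star)\le\frac{(1+c_1)f(\alpha)}{\alpha}R_{\lambda\circ\ell}(\Theta)+\frac{D}{T\alpha}+2\kappa\,\mathbb E[H_\xi]+\frac{c_1f(\alpha\kappa)}{\alpha}\mathbb E[\lambda(H_\xi)]+\rho\|\Theta^\star\|^2.\tag{3}$$
*Moreover,*
$$D\le D_{\mathcal L}:=\frac{\mathcal L(1)+\mathcal L(N)}{c_\beta}\tag{4}$$
*in each of the following cases:*

*(a) $s\ge1$, and either $s$ is an integer or $N\ge e^{2c_\beta}$;*

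*(b) $\log(C_\beta T)\ge e^{c_\beta-1}$.*

Inequality (3) with $D_{\mathcal L}$ in place of $D$ is exactly Theorem 1 of Lu et al. Their proof uses $s$ as the number of subsequences, and so takes it to be a positive integer dividing $T$. This falls under case (a).

More generally, Assumption 3 remains true when $C_\beta$ is increased, so the constants can always be chosen with $C_\beta\ge\exp(e^{c_\beta-1})$. Case (b) then gives the printed inequality for **all** $T,\alpha,\rho,\kappa,\delta$, with the same decay rate $c_\beta$. No process or loss is excluded. For an arbitrary fixed pair $(C_\beta,c_\beta)$, case (b) gives the printed inequality for all $T$ above a threshold depending only on that pair. Below the threshold the printed inequality can fail (Section 3.2), while (3) still holds.

**Remark 1.** *The proof of (3) works for any integer $m\ge1$ with $T\beta(m)\le\delta/2$. It therefore covers other mixing rates, and independent data with $m=1$. It uses neither convexity of $\Theta$ or $\ell$, nor monotonicity of $\psi_\lambda$.*

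For a power control function, the theorem gives the following rate.

**Corollary 1** (Rate under a finite $\gamma$-th moment). *In Theorem 1, let $\lambda(x)=x^\gamma/\gamma$ with $\gamma\in(1,2)$, and take $\kappa=1/T$ and $\alpha=(D/T)^{1/\gamma}$. Put $V=1+3R_{\lambda\circ\ell}(\Theta)+2\mathbb E[\lambda(H_\xi)]$. With probability at least $1-\delta$,*
$$R_\ell(\widehat\theta)-R_\ell(\theta^\star)\le V\left(\frac{m\big[p\log(1+2rT)+2\log(2/\delta)\big]}{T}\right)^{\frac{\gamma-1}{\gamma}}+\frac2T\mathbb E[H_\xi]+\rho\|\Theta^\star\|^2.$$

The explicit dimension factor is $p^{(\gamma-1)/\gamma}$, compared with $p$ in Corollary 1 of Lu et al. The rate agrees with the one Wang et al. [2024] state for least absolute deviations.

### 3.2 Example

The next result explains why (4) comes with conditions. It plays no part in the proof of Theorem 1.

**Proposition 1** (Rounding cannot be ignored). *For every sufficiently large $T$, there is a problem satisfying Assumptions 1–5 with $C_\beta=1$ and $c_\beta=9\log\log T$, together with parameters $\alpha,\rho,\kappa,\delta$, for which (3) with $D_{\mathcal L}$ in place of $D$ fails with probability greater than $\delta$.*

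When $C_\beta=1$, condition (b) reads $c_\beta\le1+\log\log T$. It is therefore optimal up to an absolute factor in $c_\beta$. The example uses Catoni's standard truncation function, a linear loss, and outliers that arrive in runs of length $\lceil s\rceil$.

## 4 Conclusion and discussion

Capping an exponential statistic makes it accessible to the definition of β-mixing. The excess-risk bound then follows from one telescoping sum, with no independent copy of the data. The lag $m$ and the net remain in the argument, as both appear in the bound itself.

As in the original result, the recommended value of $\alpha$ depends on the mixing constants, and we do not address how to choose it from the data. We also leave open the best constant in the threshold on $c_\beta$ discussed in Section 3.2.

## A Proof of Lemma 1

**Lemma 1.** *Let $(\xi_t)$ be stationary with marginal $P$. For $0\le i\le N$, let $w_i\ge0$, let $g_i:\Xi\to\mathbb R$ be measurable with $\mathbb E[e^{g_i(\xi)}]\le1$, and put $S_i=\sum_{t=1}^Tg_i(\xi_t)$. For every integer $m\ge1$,*
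$$\mathbb P\Big(\sum_iw_ie^{S_i/m}\ge1\Big)\le\sum_iw_i+T\beta(m).$$

*Proof.* Set $G_{i,t}=0$ for $t\le0$ and $G_{i,t}=G_{i,t-m}+g_i(\xi_t)$ for $t\ge1$. Define
$$W_t=\frac1m\sum_iw_ie^{G_{i,t}}.$$

For $t\ge1$, let $Q_t$ be the conditional law of $\xi_t$ given $\mathcal F_1^{t-m}$, which is the trivial σ-field if $t\le m$. By the definition of $\beta$, the distance $\Delta_t=\sup_B|Q_t(B)-P(B)|$ has mean at most $\beta(m)$. Given $\mathcal F_1^{t-m}$, we have $1\wedge W_t=h_t(\xi_t)$ for the fixed function
$$h_t(z)=1\wedge\frac1m\sum_iw_ie^{G_{i,t-m}}e^{g_i(z)}.$$
Using first $0\le h_t\le1$ and then $\int e^{g_i}\,dP\le1$,
$$\mathbb E\big[1\wedge W_t\mid\mathcal F_1^{t-m}\big]=\int h_t\,dQ_t\le\int h_t\,dP+\Delta_t\le(1\wedge W_{t-m})+\Delta_t.$$
Take expectations and sum over $t=1,\dots,T$. With $J=\{T-m+1,\dots,T\}$, the sum telescopes to
$$\mathbb E\sum_{t\in J}(1\wedge W_t)\le\sum_{t=1-m}^{0}W_t+T\beta(m)=\sum_iw_i+T\beta(m).\tag{5}$$

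Since $S_i=\sum_{t\in J}G_{i,t}$, convexity of the exponential gives $\sum_iw_ie^{S_i/m}\le\sum_{t\in J}W_t$. If the last sum is at least $1$, then so is $\sum_{t\in J}(1\wedge W_t)$. Markov's inequality and (5) finish the proof. ∎

## B Proof of Theorem 1

Let $\theta_1,\dots,\theta_N$ be a $\kappa$-net of $\Theta$. Define the integrable functions
$$\begin{aligned}
a_0(z)&=\alpha\ell(\theta^\star;z)+f(\alpha)\lambda(|\ell(\theta^\star;z)|),\\
a_i(z)&=-\alpha\ell(\theta_i;z)+\alpha\kappa H_z+c_1f(\alpha)\lambda(|\ell(\theta_i;z)|)+c_1f(\alpha\kappa)\lambda(H_z),\qquad1\le i\le N.
\end{aligned}$$
If $\|\theta-\theta_i\|\le\kappa$, then $|\ell(\theta;z)-\ell(\theta_i;z)|\le\kappa H_z$. For such $\theta$, the envelope (1) and Assumption 4 give
$$e^{\psi_\lambda(\alpha\ell(\theta^\star;z))}\le1+a_0(z),\qquad e^{-\psi_\lambda(\alpha\ell(\theta;z))}\le1+a_i(z).\tag{6}$$
In particular, $1+a_i>0$ for $0\le i\le N$. The functions $g_i=\log(1+a_i)-\mathbb E[a_i(\xi)]$ satisfy $\mathbb E[e^{g_i(\xi)}]\le1$, because $(1+y)e^{-y}\le1$.

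Apply Lemma 1 with $w_0=\delta/4$ and $w_1=\dots=w_N=\delta/(4N)$. The weights sum to $\delta/2$, and $T\beta(m)\le\delta/2$ because $m\ge s$. Hence, with probability at least $1-\delta$, for all $1\le i\le N$,
$$1>w_0e^{S_0/m}+w_ie^{S_i/m}\ge\frac{\delta}{2\sqrt N}\,e^{(S_0+S_i)/(2m)},$$
where we used $x+y\ge2\sqrt{xy}$. Taking logarithms gives $S_0+S_i<D$.

On this event, choose $i$ with $\|\widehat\theta-\theta_i\|\le\kappa$. By (2) and (6),
$$\begin{aligned}
-\rho\|\theta^\star\|^2&\le\widehat R(\theta^\star)-\widehat R(\widehat\theta)\le\frac{S_0+S_i}{T\alpha}+\frac1\alpha\int(a_0+a_i)\,dP\\
&\le\frac D{T\alpha}+R_\ell(\theta^\star)-R_\ell(\theta_i)+\kappa\,\mathbb E[H_\xi]+\frac{(1+c_1)f(\alpha)}\alpha R_{\lambda\circ\ell}(\Theta)+\frac{c_1f(\alpha\kappa)}\alpha\mathbb E[\lambda(H_\xi)].
\end{aligned}$$
Since $R_\ell(\widehat\theta)\le R_\ell(\theta_i)+\kappa\,\mathbb E[H_\xi]$, this proves (3).

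It remains to compare the constants in (4). For $x\in\{1,N\}$, put $L_x=\log(2x/\delta)>0$ and $s_x=s+c_\beta^{-1}\log x$. In both cases $s_x>0$, and
$$D=m(L_1+L_N),\qquad\mathcal L(x)/c_\beta=s_xL_x+s_x\log s_x.\tag{7}$$

In case (a), $s_N\ge s_1\ge1$ and $s_1+s_N\ge2m$. As $L_N\ge L_1$,
$$D_{\mathcal L}\ge s_1L_1+s_NL_N\ge\tfrac12(s_1+s_N)(L_1+L_N)\ge D.$$

In case (b), the tangent to the convex function $y\log y$ at $y=e^{c_\beta-1}$ gives
$$s_x\log s_x\ge c_\beta s_x-e^{c_\beta-1}\ge c_\beta s_x-\log(C_\beta T)=L_x.$$
Thus $\mathcal L(x)/c_\beta\ge(s_x+1)L_x\ge mL_x$, and (4) follows. ∎

## C Proof of Corollary 1

Take $f(\nu)=\nu^\gamma$ and $c_1=2$. The first, second and fourth terms of (3) then sum to at most $V(D/T)^{(\gamma-1)/\gamma}$. A maximal $\kappa$-separated subset of $\Theta$ is a $\kappa$-net, and comparing volumes bounds its size by $(1+2r/\kappa)^p$. Hence $D\le m[p\log(1+2rT)+2\log(2/\delta)]$. ∎

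## D Proof of Proposition 1

All limits are taken as $T\to\infty$. Write $c=c_\beta=9\log\log T$ and $m=\lceil\log T\rceil$. Choose $\delta$ so that $s=m-\frac12$, that is, $\delta=2Te^{-c(m-1/2)}$. Then $L:=\log(2/\delta)\sim9m\log m$ and $\log L\sim\log m$.

Take $\Theta=[-1,1]$, $\ell(\theta;z)=\theta z$ and $H_z=|z|$. Let $\lambda(x)=x^2/2$, $f(\nu)=\nu^2$, $c_1=2$, and
$$\psi_\lambda(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2).$$
This function satisfies (1), because $(1+x+x^2/2)(1-x+x^2/2)\ge1$. On $(0,\infty)$ it is positive and concave, with $\log(x^2/2)\le\psi_\lambda(x)\le x$. Set $\alpha=1$, $\rho=1/T$, $\kappa=1/L$, and
$$q=\frac{2\delta}T,\qquad b=\frac2{\sqrt\delta},\qquad\mu=\frac{2m(L-2\log L)}T.$$
Let $\eta_1,\eta_2,\dots$ be independent Bernoulli$(q)$ variables. Put $\xi_t=-b$ if at least one of $\eta_t,\dots,\eta_{t+m-1}$ equals $1$, and $\xi_t=\mu$ otherwise.

*The assumptions.* The process is stationary, and $\beta(k)=0$ for $k\ge m$. For $k<m$, the past and the future share at most $m$ of the $\eta_j$. Resampling these in the future makes it independent of the past, and alters it with probability at most $2mq$. Hence, for large $T$,
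$$\beta(k)\le2mq=8me^{-c/2}e^{-c(m-1)}\le e^{-ck}.$$
The other assumptions are immediate.

*The printed bound.* Since $\mathbb P(\xi=-b)\le mq$, both $T\,\mathbb E[\xi]$ and $T\,\mathbb E|\xi|$ equal $T\mu+o(1)$, and $T\,\mathbb E[\xi^2]=O(m)$. In particular, $\theta^\star=-1$ and
$$T\,\mathbb E[\xi]=2mL-(4+o(1))\,m\log m.$$
The four terms of (3) other than $D/(T\alpha)$ sum to $O(m/T)$. Also $N=\lceil L\rceil$, so $s_N=s+\frac19+o(1)$. By (7),
$$D_{\mathcal L}=(s+s_N)L+(3+o(1))\,m\log m=2mL-(5+o(1))\,m\log m.$$
For large $T$, the printed bound is therefore smaller than $\mathbb E[\xi]$.

*The excess risk.* With probability $1-(1-q)^{T-m+1}\sim2\delta$, some $\eta_j$ with $m\le j\le T$ equals $1$. On this event the sample contains $n\ge m$ copies of $-b$, and $T$ times the objective in (2) is
$$F(\theta)=(T-n)\psi_\lambda(\theta\mu)-n\psi_\lambda(\theta b)+\theta^2.$$
Note that $b^2/2=e^L$. For $x\in[0,1]$, concavity gives $\psi_\lambda(xb)\ge xL$, so
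$$F(-x)\ge x(mL-T\mu)\ge-mL+4m\log L.$$
On the other hand,
$$F(1/L)\le T\mu/L-m(L-2\log L)+1\le-mL+2m\log L+2m+1,$$
which is smaller for large $T$. Every minimizer $\widehat\theta$ is thus positive, and its excess risk is $(1+\widehat\theta)\,\mathbb E[\xi]>\mathbb E[\xi]$. The printed bound fails with probability at least $(2-o(1))\delta>\delta$. ∎
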